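# The Transient Phase of Douglas-Rachford for Infeasible Linear Programs: a Tight Average-Case Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract**

On an infeasible or unbounded linear program, the differences between successive iterates of Douglas-Rachford splitting/ADMM (DRS) converge to a certificate. Faust and Fawzi analysed the local linear rate of DRS on random linear programs that have a solution. They announced that on the remaining instances convergence is eventually linear and no slower. We determine how far this statement can be improved. We first find the exact distribution of the local rate. With $n$ variables, $m$ constraints and $m/n$ bounded away from $0$, $1/2$ and $1$, the rate is bounded away from $1$ with high probability. Our main result is that this rate takes effect very late. In the same range, for Gaussian data and the initial point $0$, the linear phase typically begins after $\Theta(n)$ iterations. For $k$ up to a small multiple of $n$, the relative error at iteration $k$ is typically of order exactly $k^{-3/2}$. The proof compares DRS, uniformly in time, with DRS on a program from which one variable has been eliminated.

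## 1. Introduction

Consider a *linear program* (LP) with data $\bar x,c\in\mathbb R^n$ and $A\in\mathbb R^{m\times n}$ of rank $m$, where $1\le m<n$:

$$\text{minimise}\quad\langle c,x\rangle\quad\text{s.t.}\quad Ax=A\bar x,\quad x\ge0.\tag{1}$$

Let $L=\ker A$, and let $P$ and $Q$ be the orthogonal projections onto $L^\perp$ and $L$. Put $\hat x=P\bar x$ and $\hat s=Qc$. The *dual* of (1) amounts to

$$\text{minimise}\quad\langle\hat x,s\rangle\quad\text{s.t.}\quad Qs=\hat s,\quad s\ge0.$$

Douglas-Rachford splitting (Lions & Mercier, 1979) treats the two programs simultaneously. We use the form given by Faust & Fawzi (2022, Algorithm 2), writing $z_\pm=\max(\pm z,0)$. Changing the step size is the same as rescaling $c$.

> **Algorithm 1** Douglas-Rachford for (1)
>
> **Input:** initial point $z^0$. **For** $k=0,1,\dots$
>
> $\quad x^k\leftarrow z^k_+,\qquad s^k\leftarrow z^k_-$
>
> $\quad z^{k+1}\leftarrow T(z^k):=Qx^k-Ps^k+\hat x-\hat s$
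>
> $\quad d^k\leftarrow z^{k+1}-z^k$

The differences $d^k$ converge to a vector $v$ that does not depend on $z^0$ (Baillon et al., 1978). When (1) has no solution, $v$ certifies primal or dual infeasibility, and solvers use this to detect such problems (Banjac et al., 2019; Liu et al., 2019).

Faust & Fawzi (2022) proved that, for a random LP conditioned on having a solution, the local linear rate $r$ typically satisfies $1-r^2\asymp1/(m(n-m))$. The conditioning event has probability $2^{-n}\binom nm=O(n^{-1/2})$, so almost all instances of the model lie outside it. For these they announced, without proof, that $d^k\to v$ eventually linearly, with a rate no worse in distribution. In neither case did they estimate when the linear phase begins.

### 1.1. Contributions

We show that the announced rate can be improved to a constant, but that the word "eventually" cannot be removed. For $S\subseteq[n]$ let $W_S=\operatorname{span}\{e_i:i\in S\}$. Let $c_F$ denote the cosine of the Friedrichs angle between two subspaces.

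**Theorem 1.1.** *Let $A,\bar x,c$ be independent. Suppose that $A$ has i.i.d. $\mathcal N(0,1)$ entries and that $\bar x,c$ are spherically symmetric and almost surely nonzero. Almost surely there is a set $S$ such that, for every $z^0$, the iterates are eventually positive on $S$ and negative off $S$. With $r=c_F(L,W_S)$, there is a least integer $K\ge0$, depending on $z^0$, such that*

$$\|d^k-v\|\le r^{k-K}\|d^K-v\|\qquad\text{for all }k\ge K.$$

*No smaller rate is valid for every $z^0$.*

*The set $S$ is uniform among the $2^n$ subsets of $[n]$. Given $S$, the rate $r$ has the unconditional law of $c_F(L,W)$ for a fixed subspace $W$ of dimension $|S|$. If $m/n\to\gamma\in(0,1)\setminus\{\frac12\}$, then*

$$r\to\frac{\sqrt\gamma+\sqrt{1-\gamma}}{\sqrt2}<1\qquad\text{in probability.}$$

Our main result describes what happens before iteration $K$. In its setting, $\|v\|$ is of order $\sqrt n$ with high probability.

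**Theorem 1.2.** *Fix $\eta,\alpha>0$. In Theorem 1.1, let $\bar x\sim\mathcal N(0,I)$, $c\sim\mathcal N(0,\alpha^2I)$ and $z^0=0$, and assume that*

$$\eta\le\left|\tfrac mn-\tfrac12\right|\le\tfrac12-\eta.$$

*Let $\delta\in(0,1)$. There are constants $C=C(\eta,\alpha)$ and $C_\delta=C_\delta(\eta,\alpha)$ such that the following hold for all sufficiently large $n$.*

*(i) There is an event $\mathcal R$ with $\mathbb P(\mathcal R)\ge1-Ce^{-n/C}$ such that, for every $k\ge1$,*

$$\frac{n}{Ck^3}\le\mathbb E\left[\|d^k-v\|^2\,\mathbf 1_{\mathcal R}\right]\le\frac{Cn}{k^3}.$$

*(ii) For each $1\le k\le n/C_\delta$,*

$$\mathbb P\left(\frac{\sqrt n}{C_\delta k^{3/2}}\le\|d^k-v\|\le\frac{C_\delta\sqrt n}{k^{3/2}}\right)\ge1-\delta.$$

*(iii) $\mathbb P(n/C_\delta\le K\le C_\delta n)\ge1-\delta$, and $\mathbb E[K]=\infty$.*

*Remark* 1.3. Since $\alpha$ is arbitrary, no fixed step size changes the exponent. For $m=3n/4$ the local rate tends to about $0.966$. Yet after $\sqrt n$ iterations the relative error is still of order $n^{-3/4}$.

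The exponent has a simple origin. For an infeasible LP, $x^k$ converges to a nonnegative least-squares solution $\xi$. A variable with a small value $\xi_i>0$ may acquire a dual slack of order one in the first few iterations. It then stays at zero for about $1/\xi_i$ iterations. At time $k$, about $n/k$ variables are held in this way, and each is wrong by about $1/k$.

The difficulty is to control the slack of these few, atypical variables over an unbounded number of iterations. We use the fact that eliminating a variable in the support of $\xi$ leaves the certificate *exactly* unchanged. The two runs of DRS therefore escape to infinity with the same velocity, and we show that their distance remains bounded.

### 1.2. Related work

The closest result is due to Applegate et al. (2024), who study the primal-dual hybrid gradient method (PDHG) on infeasible LPs. They prove an $O(1/k)$ bound for normalised iterates, compared with the known $O(1/\sqrt k)$ bound for differences. They also prove eventual linear convergence of the differences under nondegeneracy. Park & Ryu (2023) show that order $1/k$ is optimal in the worst case for general nonexpansive operators. Slow phases of splitting methods, and their connection with near-degeneracy, are studied by Boley (2013), Lu & Yang (2023) and Kang & Yang (2026). Xiong (2025) bounds from above the time that restarted PDHG needs to identify the basis of a feasible random LP. We are not aware of an earlier average-case lower bound for infeasible programs.

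Theorem 1.1 extends the sign-flipping argument of Faust & Fawzi (2022), a technique that goes back at least to Adler & Berenguer (1981). The probability of infeasibility is classical; see Amelunxen & Bürgisser (2015). The proof of Theorem 1.2 is a leave-one-out argument in the spirit of El Karoui et al. (2013) and Ma et al. (2020). Proposition 2.7 is modelled on the $O(1/k)$ bound for the steps of the proximal point method (Güler, 1991).

### 1.3. Organisation

Section 2 contains the deterministic analysis. Both theorems are proved in Section 3. Section 4 extends the lower bound to the distance from the cone of all certificates.

## 2. Preliminaries

### 2.1. Infeasible Linear Programs

An *instance* is a triple $(L,\hat x,\hat s)$. We assume throughout that $L\cap W_S=\{0\}$ whenever $|S|\le m$, which holds almost surely in our models. The substitution

$$(L,\hat x,\hat s,z)\mapsto(L^\perp,\hat s,\hat x,-z)\tag{2}$$

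preserves Algorithm 1, exchanges the primal and dual programs, and replaces $m$ by $n-m$.

If $|S|<m$, then $L^\perp$ is the orthogonal sum of $PW_S$ and $L^\perp\cap W_S^\perp$. Hence there are unique vectors satisfying

$$\hat x=P\xi^S-\sigma^S,\qquad\xi^S\in W_S,\quad\sigma^S\in L^\perp\cap W_S^\perp.\tag{3}$$

**Definition 2.1.** For $S\subseteq[n]$, define $\zeta^S$ as follows.

- If $|S|<m$, let $\zeta^S=\xi^S-\sigma^S$.
- If $|S|=m$, let $\zeta^S=x-s$, where $x\in W_S\cap(\hat x+L)$ and $s\in W_S^\perp\cap(\hat s+L^\perp)$.
- If $|S|>m$, let $\zeta^S$ be minus the vector attached to $S^c$ after the substitution (2).

The instance has *type $S$* if $\zeta^S$ is positive on $S$ and negative off $S$. If also $|S|<m$, it has *primal type*, and we write $\xi,\sigma$ for $\xi^S,\sigma^S$.

**Lemma 2.2.** *An instance has at most one type. If it has primal type, then (1) is infeasible and the set*

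$$Z=\{\xi-\tilde s:\ \tilde s\ge0,\ \tilde s\in W_S^\perp,\ Q\tilde s=\hat s\}$$

*is nonempty.*

*Proof.* See Appendix A. □

### 2.2. DRS for Infeasible Linear Programs

For an instance of primal type, put $p^k=x^k-\xi$ and $q^k=Qs^k-\hat s$. By (3), we have the orthogonal decomposition

$$\varepsilon^k:=d^k+\sigma=q^k-Pp^k.\tag{4}$$

We follow three nonnegative quantities:

$$D_k=\operatorname{dist}(z^k,Z),\qquad f_k=\langle\xi,s^k\rangle,$$

$$H_k=\|d^k\|^2-\|\sigma\|^2=\|\varepsilon^k\|^2+2\langle\sigma,x^k\rangle.$$

**Lemma 2.3.** *For all $k,l\ge0$,*

$$\|\varepsilon^{k+1}-\varepsilon^k\|^2\le H_k-H_{k+1},\tag{5}$$

$$\|\varepsilon^k\|^2+2f_k\le D_k^2-D_{k+1}^2,\tag{6}$$

$$\sum_{j>l}(H_j+2f_j)\le D_l^2.\tag{7}$$

*If $\tilde z$ is the point of $Z$ nearest to $z^l$, then*

$$\|z^k-\tilde z+(k-l)\sigma\|\le D_l\qquad(k\ge l).\tag{8}$$

*Proof.* See Appendix A. □

In particular $\varepsilon^k\to0$. Thus $v=-\sigma$, and $\varepsilon^k=d^k-v$ is the error in our theorems.

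### 2.3. Local Linear Convergence

Recall that $c_F(L,W)=\|\Pi_L\Pi_W-\Pi_{L\cap W}\|=c_F(L^\perp,W^\perp)$, where $\Pi$ denotes orthogonal projection (Faust & Fawzi, 2022, Section 2.3).

**Proposition 2.4.** *Suppose that the instance has type $S$, and let $r=c_F(L,W_S)$. For every $z^0$ there is an iteration from which $z^k$ stays positive on $S$ and negative off $S$. From that iteration on, $\|d^{k+1}-v\|\le r\|d^k-v\|$. If $r>0$, then for some $z^0$ we have $\|d^k-v\|=r^k\|d^0-v\|>0$ for all $k$.*

*Proof.* See Appendix A. □

### 2.4. Regular Instances

**Definition 2.5.** Let $\Lambda\ge1$. An instance of primal type is *$\Lambda$-regular* if

- (R1) $\|\hat x\|,\|\hat s\|\le\Lambda\sqrt n$;
- (R2) $\|x\|\le\Lambda\|Px\|$ for every $x$ with $\sum_{i\in\operatorname{supp}x}\sigma_i^2\le n/\Lambda$.

Regularity is preserved when $\Lambda$ increases. By (3), it implies $\|\sigma\|,\|\xi\|\le\Lambda^2\sqrt n$. In this subsection the instance is $\Lambda$-regular, $z^0=0$, and constants depend only on $\Lambda$. We write $s_S$ for $\Pi_{W_S}s$.

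**Lemma 2.6.** *We have*

$$\|p\|\le C\|Pp\|\quad\text{whenever }p_i\ge0\text{ for all }i\notin S.\tag{9}$$

*Moreover, for all $k$,*

$$\|p^k\|\le C\|\varepsilon^k\|,\qquad D_k\le C\left(\|\varepsilon^k\|+\|s^k_S\|\right).\tag{10}$$

*In particular $D_0\le C\sqrt n$.*

*Proof.* See Appendix A. □

The next result gains a factor $1/k$ over what (5) and (7) give directly.

**Proposition 2.7.** *For $k\ge1$,*

$$H_k\le C\,D_{\lfloor k/2\rfloor}^2/k^2.\tag{11}$$

*Hence $H_k\le Cn/(k+1)^2$ for all $k\ge0$. There is also a constant $k_0$ such that, for $k\ge k_0$,*

$$H_{k+1}\le C\|d^k_+\|^2+C(H_k-H_{k+1}).\tag{12}$$

*Proof.* See Appendix A. □

## 3. Probabilistic Analysis

Call an event *sign-invariant* if it is preserved by $(L,\hat x,\hat s)\mapsto(\Theta L,\Theta\hat x,\Theta\hat s)$ for every diagonal matrix $\Theta$ with diagonal entries $\pm1$.

**Lemma 3.1.** *In the model of Theorem 1.1, every fixed set $S$ and every sign-invariant event $\mathcal B$ satisfy*

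$$\mathbb P(\{\text{type }S\}\cap\mathcal B)=2^{-n}\,\mathbb P(\mathcal B).$$

*Proof.* The matrix $\Theta$ preserves the law of the instance and sends $\zeta^S$ to $\Theta\zeta^S$. It therefore suffices to show that $\zeta^S$ almost surely has no zero entry. For $|S|=m$ this is Lemma 3.5 of Faust & Fawzi (2022). By (2), we may suppose that $|S|<m$.

Given $L$, the vector $\hat x$ almost surely avoids any given proper subspace of $L^\perp$. So $\sigma^S\ne0$, and $\xi^S\ne0$ unless $S$ is empty. The construction (3) commutes with orthogonal maps preserving $W_S$. Hence $\xi^S$ and $\sigma^S$ are spherically symmetric in $W_S$ and $W_S^\perp$ respectively, and the claim follows. □

### 3.1. Proof of Theorem 1.1

By Lemmas 2.2 and 3.1, the $2^n$ types are disjoint events of probability $2^{-n}$ each. So almost every instance has a type, and Proposition 2.4 applies. For fixed $S$ the event $\{c_F(L,W_S)\le t\}$ is sign-invariant, and Lemma 3.1 gives the conditional law of $r$.

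For the limit we use the convergence of the largest eigenvalue of the Jacobi ensemble (Johnstone, 2008). Let $L$ be uniformly distributed and $W$ fixed, with $\dim L/n\to a>0$, $\dim W/n\to b>0$ and $a+b<1$. Then

$$\|\Pi_L\Pi_W\|\to\sqrt{a(1-b)}+\sqrt{b(1-a)}\qquad\text{in probability.}$$

For $\gamma>\frac12$, take $a=1-\gamma$ and $b=\frac12$. For $\gamma<\frac12$, apply (2). □

*Remark* 3.2. For $|S|\le m$, the quantity $c_F(L,W_S)=\|Q\Pi_{W_S}\|$ increases with $S$. Together with (2), this confirms the announcement of Faust and Fawzi.

### 3.2. Gaussian instances

A *Gaussian instance* has a uniformly distributed $L$, with $\bar x\sim\mathcal N(0,I)$ and $c\sim\mathcal N(0,\alpha^2I)$, all independent. From now on the instance is Gaussian and $z^0=0$. The letter $C$ denotes constants that depend only on $\eta$, $\alpha$ and, where it appears, $\Lambda$. We write $\mathbb E[X;\mathcal B]=\mathbb E[X\mathbf 1_{\mathcal B}]$.

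Let $\mathcal R_\Lambda$ be the event that the instance is $\Lambda$-regular. For a constant $\theta$ to be chosen, put

$$\mu=\min_i(\xi_i+\sigma_i),\qquad I_k=\{i\in S:\ \theta/k\le\xi_i\le1/k\}.$$

If the instance is not of primal type, set $\mu=0$ and $I_k=\varnothing$.

**Lemma 3.3.** *Suppose that $\frac12+\eta\le m/n\le1-\eta$. There are constants $\Lambda_0$ and $\theta\in(0,\frac12]$ such that, for all $t>0$ and $k\ge1$:*

*(a) with probability at least $1-Ce^{-n/C}$, the event $\mathcal R_{\Lambda_0}$ holds and $\|\sigma\|\ge\sqrt n/C$;*

*(b) $\mathbb P(\mu\le t/n)\le Ct+Ce^{-n/C}$;*

*(c) $\mathbb P(|I_k|<\theta n/k)\le Ck/n$.*

*Proof.* See Appendix A. □

### 3.3. Eliminating one variable

Let $m\ge2$ and fix $i\in[n]$. We drop the constraint $x_i\ge0$ and eliminate $x_i$.

Let $L'$ be the orthogonal projection of $L$ onto $e_i^\perp\cong\mathbb R^{n-1}$. Since $e_i\notin L$, there is a unique $g\in L'$ such that

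$$L=\{y+\langle g,y\rangle e_i:\ y\in L'\}.$$

Let $Q'$ and $P'$ be the projections onto $L'$ and $L^\perp\cap e_i^\perp$, and let $w=(e_i-g)/\sqrt{1+\|g\|^2}$. The unit vector $w$ lies in $L^\perp$ and is orthogonal to the range of $P'$. Therefore

$$P=P'+ww^\top,\qquad Q=Q'+e_ie_i^\top-ww^\top,\qquad P_{ii}=\frac1{1+\|g\|^2}.\tag{13}$$

Put $\bar x'=\bar x-\bar x_ie_i$ and $c'=c-c_i(e_i-g)$. Both vectors lie in $e_i^\perp$, and $Qc'=Qc$. The *reduced instance* is

$$(L',\hat x',\hat s')=(L',P'\bar x',Q'c').$$

It has $n-1$ variables and $m-1$ constraints. We mark its quantities with primes, except that its iterates from the initial point $0$ are called $y^k$. When it has primal type, define

$$t_i=\bar x_i+\langle g,\xi'-\bar x'\rangle,\qquad\Gamma_i(k)=\sum_{j<k}\left|\langle g,\,p'^{\,j}+q'^{\,j}\rangle\right|.$$

Let $\mathcal R'_{i,\Lambda}$ be the event that the reduced instance is $\Lambda$-regular and $P_{ii}\ge1/\Lambda$.

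Two distributional facts will be used repeatedly.

- (F1) By orthogonal invariance, $(L',\bar x')$ is distributed as in a Gaussian instance. Given this pair, $g$ is spherically symmetric in $L'$, which has dimension $n-m$.
- (F2) The reduced instance, $\Gamma_i$, $\mathcal R'_{i,\Lambda}$ and $t_i-\bar x_i$ are determined by $(L,\bar x',c)$. Given this triple, $\bar x_i$ is standard normal.

**Lemma 3.4.**

*(a) The instance has primal type with $i\in S$ if and only if the reduced instance has primal type and $t_i>0$. In that case $\sigma=\sigma'$ and $\xi=\xi'+t_ie_i$.*

*(b) If $\mathcal R_\Lambda$ holds and $i\in S$, then $\mathcal R'_{i,2\Lambda^2}$ holds.*

*(c) If $\mathcal R'_{i,\Lambda}$ holds and $0<t_i\le1$, then the instance is regular with a constant depending only on $\Lambda$.*

*Proof.* See Appendix A. □

The following comparison is the source of both the upper and the lower bound.

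**Lemma 3.5.** *Suppose that the instance has primal type and $i\in S$. Then*

$$\|z^k-y^k-\xi_ie_i\|\le\xi_i+\Gamma_i(k),\qquad\text{and hence}\qquad s_i^k\le\Gamma_i(k).\tag{14}$$

*For $M>0$, let $z_M^k$ be the iterates from $0$ when $c$ is replaced by $c+Me_i$. Then, for $k\ge1$,*

$$\|z_M^k-y^k+Me_i\|\le M\sqrt{P_{ii}}+k\xi_i+\Gamma_i(k).\tag{15}$$

*Here $y^k$ and $\Gamma_i$ still refer to the original cost $c$.*

*Proof.* By (3), $T(z)=z-\sigma-P(z_+-\xi)+Q(z_--c)$, and $T'$ has the same form. Let $T_M$ be the operator for the cost $c+Me_i$. Put

$$\rho_k=\langle w,\ y^k_+-\xi'+y^k_--c'\rangle.$$

The second argument is orthogonal to $e_i$, and $g\in L'$. Thus $|\rho_k|\le|\langle g,p'^{\,k}+q'^{\,k}\rangle|$. Using (13), Lemma 3.4(a) and $Qc=Qc'$, we find

$$T(y^k+\xi_ie_i)=y^{k+1}+\xi_ie_i-\rho_kw,$$

$$T_M(y^k-Me_i)=y^{k+1}-Me_i+\xi_iPe_i-\rho_kw.$$

Both operators are nonexpansive, by identity (22) in the appendix. So the distance in (14) starts at $\xi_i$ and grows by at most $|\rho_k|$ at step $k$. Its $i$th coordinate gives $z_i^k\ge-\Gamma_i(k)$.

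Likewise, the distance in (15) grows by at most $\xi_i+|\rho_k|$ at step $k$. For the first step we replace nonexpansiveness by the exact formula $T_M(0)-T_M(-Me_i)=MPe_i$. This vector has norm $M\sqrt{P_{ii}}$. □

### 3.4. The upper bound

**Proposition 3.6.** *Let $3\le m\le(1-\eta)n$ and $\Lambda\ge1$. For all $k\ge1$ and $i\in[n]$,*

$$\mathbb E[D_k^2;\mathcal R_\Lambda]\le\frac{Cn}{k},\qquad\mathbb E[H_k;\mathcal R_\Lambda]\le\frac{Cn}{k^3},\qquad\mathbb E[\Gamma_i(\infty)^3;\mathcal R'_{i,\Lambda}]\le C.$$

*Proof.* Let $\omega_k(\Lambda)=\mathbb E[\Gamma_i(k)^3;\mathcal R'_{i,\Lambda}]$. This is nondecreasing in $k$ and does not depend on $i$. We bound the error in terms of $\omega_k$, and then $\omega_k$ in terms of the error of a smaller instance. These two steps require only $m\ge2$.

*Step 1.* Write $\omega_k=\omega_k(2\Lambda^2)$. For $\tau\ge1$, split the coordinates according to whether $s_i^k\le\tau\xi_i$. By (14),

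$$\|s_S^k\|^2\le\tau f_k+\sum_{i\in S}\Gamma_i(k)^2\,\mathbf 1\{\xi_i<\Gamma_i(k)/\tau\}.$$

By Lemma 3.4(a,b) and (F2), the expectation of the sum on $\mathcal R_\Lambda$ is at most

$$\sum_{i=1}^n\mathbb E\left[\Gamma_i(k)^2\,\mathbf 1\{0<t_i<\Gamma_i(k)/\tau\};\ \mathcal R'_{i,2\Lambda^2}\right]\le\frac{n\omega_k}{\tau}.$$

Let $a_k=\mathbb E[D_k^2;\mathcal R_\Lambda]/n$, so that $a_k\le a_0\le C$. By (10) and (6), there is a constant $C_1\ge1$ with

$$a_k\le C_1\tau(a_k-a_{k+1})+C_1\omega_k/\tau.$$

For $k\ge2C_1$, choose $\tau=k/(2C_1)$. This gives

$$a_{k+1}\le\left(1-\frac2k\right)a_k+\frac{4C_1^2\omega_k}{k^2}.$$

Since $(1-2/k)/k+1/k^2\le1/(k+1)$, induction and then (11) yield

$$\mathbb E[D_k^2;\mathcal R_\Lambda]\le\frac{Cn(1+\omega_k)}{k},\qquad\mathbb E[H_k;\mathcal R_\Lambda]\le\frac{Cn(1+\omega_k)}{k^3}.\tag{16}$$

*Step 2.* Given $(L,\bar x')$, the vector $\hat s'=Q'c+c_ig$ has law $\mathcal N(0,\alpha^2(Q'+gg^\top))$. Let $\mathbb E_0$ denote expectation when this law is replaced by $\mathcal N(0,\alpha^2Q')$. Under $\mathbb E_0$ the reduced instance is Gaussian. Conditionally on it, $g$ is spherically symmetric in $L'$, by (F1).

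On $\mathcal R'_{i,\Lambda}$ we have $1+\|g\|^2\le\Lambda$. The likelihood ratio is then at most $\exp(\frac12(1-1/\Lambda)u^2)$, where $u=\langle g,\hat s'\rangle/(\alpha\|g\|)$ is standard normal under $\mathbb E_0$. This bound has a finite moment of order $(1-\frac1{2\Lambda})^{-1}$. With $\nu=6\Lambda$, Hölder's inequality therefore gives

$$\omega_k(\Lambda)^{1/3}\le C\,\mathbb E_0[\Gamma_i(k)^\nu;\mathcal R'_{i,\Lambda}]^{1/\nu}.$$

The inner product of a fixed vector $y$ with a uniform unit vector of $L'$ has $L^\nu$ norm at most $C\|y\|/\sqrt{n-m}$. Also $\|p'^{\,j}+q'^{\,j}\|^2\le CH'_j$, by (4) and (10). Minkowski's inequality now gives

$$\omega_k(\Lambda)^{1/3}\le\frac C{\sqrt n}\sum_{j<k}\mathbb E_0\left[(H_j')^{\nu/2};\ \text{the reduced instance is }\Lambda\text{-regular}\right]^{1/\nu}.\tag{17}$$

*Step 3.* Insert the deterministic bound $H_j'\le Cn/(j+1)^2$ into (17). This gives $\omega_k(\Lambda)\le C\log^3(k+1)$ for every $\Lambda$. By (16),

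$$\mathbb E[H_k;\mathcal R_\Lambda]\le Cn\,k^{-3}\log^3(k+1)$$

whenever $2\le m\le(1-\eta)n$.

For $m\ge3$, this estimate applies to the reduced instance under $\mathbb E_0$. Use it for one factor of $H_j'$ in (17), and use the deterministic bound for the remaining power. For $j\ge1$, the $j$th summand is then at most

$$\frac{C\sqrt n}{j}\left(\frac{\log^3(j+1)}{j}\right)^{1/\nu}.$$

These terms are summable, so $\omega_k(\Lambda)\le C$ uniformly in $k$, for every $\Lambda$. The three claims follow from (16) and monotone convergence. □

### 3.5. Proof of Theorem 1.2

By (2) we may assume that $m>n/2$. The plan is to show that raising $c_i$ by a constant holds a small variable $i$ at zero, and then to count the variables that are held.

*A good event.* The entry $P_{ii}$ has law $\mathrm{Beta}(\frac m2,\frac{n-m}2)$, so $\frac14\le P_{ii}\le1-\frac\eta2$ with probability $1-o(1)$. On this event, $\|\hat s'\|=\|Q'c+c_ig\|\le3\|c\|$. The other conditions for regularity of the reduced instance involve only $(L',\bar x')$. By (F1) and Lemma 3.3(a), applied with $\eta/2$, we may therefore enlarge $\Lambda_0$ so that $\mathbb P(\mathcal R'_{i,\Lambda_0})=1-o(1)$.

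For $B\ge1$, define

$$\mathcal G_i=\mathcal R'_{i,\Lambda_0}\cap\{P_{ii}\le1-\eta/2\}\cap\{\Gamma_i(\infty),\ |c_i|,\ |t_i-\bar x_i|\le B\}.$$

This event is determined by $(L,\bar x',c)$. On $\mathcal R'_{i,\Lambda_0}$ we have $\|g\|\le C$ and $\|\xi'\|\le C\sqrt n$. So (F1) gives $\mathbb E[(t_i-\bar x_i)^2;\mathcal R'_{i,\Lambda_0}]\le C$. Together with Proposition 3.6 and Markov's inequality, this shows that

$$\mathbb P(\mathcal G_i^c)\le C/B^2+o(1).\tag{18}$$

*Raising one cost.* Let $M=(B+2)/(1-\sqrt{1-\eta/2})$. Suppose that $i\in I_k$ and that $\mathcal G_i$ holds. The right-hand side of (15) is then at most $M-1$, and (14) gives $\|z^k-y^k\|\le B+2\le M$. Hence

$$(z_M^k)_i\le-1,\qquad\|z_M^k-z^k\|\le3M.\tag{19}$$

The shift $c\mapsto c+Me_i$ does not change $\xi$, $\sigma$ or $I_k$. Let $\mathcal A$ be an event contained in $\{|c_i|\le B\}$, and let $\mathcal A^+$ be its image under the shift. Comparing Gaussian densities gives

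$$\mathbb P(\mathcal A)\le\kappa\,\mathbb P(\mathcal A^+),\qquad\kappa=e^{2M^2/\alpha^2}.\tag{20}$$

*Proof of (i).* Fix $B$ so that $\mathbb P(\mathcal G_i)\ge\frac12$ for large $n$. By Lemma 3.4(a) and (F2),

$$\mathbb P(\mathcal G_i,\ i\in I_k)=\mathbb P(\mathcal G_i,\ \theta/k\le t_i\le1/k)\ge\frac1{Ck}.$$

On this event the instance is regular, by Lemma 3.4(c). The shift changes $\|\hat s\|$ by at most $M$, which is at most $\sqrt n$ for large $n$. So the shifted instance is $\Lambda_1$-regular for some constant $\Lambda_1\ge\Lambda_0$. Set $\mathcal R=\mathcal R_{\Lambda_1}$. By (19) and (20),

$$\mathbb P(\mathcal R,\ i\in I_k,\ s_i^k\ge1)\ge\frac1{Ck}.\tag{21}$$

On the event in (21) we have $x_i^k=0$, and so $|p_i^k|\ge\theta/k$. Summing over $i$ and using $\|p^k\|\le C\|\varepsilon^k\|$ gives the lower bound. The upper bound follows from Proposition 3.6, and the bound on $\mathbb P(\mathcal R)$ from Lemma 3.3(a).

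*Proof of (ii).* The upper bound follows from (i) and Markov's inequality. For the lower bound, let $k\le\beta n$, where $\beta$ is a small constant depending on $\delta$. Let $N$ be the number of $i\in I_k$ for which $\mathcal G_i$ holds. By (F2),

$$\mathbb E[\,|I_k|-N\,]\le\frac nk\,\mathbb P(\mathcal G_1^c).$$

Now choose $B$ large in terms of $\delta$. For small $\beta$ and large $n$, Lemma 3.3(c), (18) and Markov's inequality give

$$\mathbb P\left(N<\frac{\theta n}{2k}\right)\le\frac\delta8.$$

We count the held variables by means of

$$\Phi=\Big(\sum_{i\in I_k}\min(s_i^k,1)^2\Big)^{1/2},$$

which is a $1$-Lipschitz function of $z^k$. For $a>0$, (19) and (20) imply

$$\begin{aligned}\mathbb E[N;\Phi\le a]&=\sum_i\mathbb P(i\in I_k,\ \mathcal G_i,\ \Phi\le a)\\&\le\kappa\sum_i\mathbb P(i\in I_k,\ s_i^k\ge1,\ \Phi\le a+3M)\\&\le\kappa(a+3M)^2.\end{aligned}$$

The last step holds because at most $\Phi^2$ indices $i\in I_k$ have $s_i^k\ge1$. Taking $a=\sqrt{\beta n/k}$, we obtain

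$$\mathbb P(\Phi\le a)\le\frac\delta8+\frac{2\kappa\beta(1+3M)^2}{\theta}.$$

This is at most $\delta/4$ when $\beta$ is small enough. Finally, on $\mathcal R$ we have $C\|\varepsilon^k\|\ge\|p^k\|\ge\theta\Phi/k$, which proves the lower bound.

*Proof of (iii).* On $\mathcal R$, condition (R2) gives $r^2\le1-\Lambda_1^{-2}$. So if $K\le k/2$, then $\|\varepsilon^k\|\le C\sqrt n\,e^{-k/C}$. For $k=\lfloor\beta n\rfloor$ and large $n$, this is incompatible with the lower bound in (ii). This proves the lower bound on $K$.

For fixed $n$ and all large $k$, the same inequality is incompatible with the event in (21). Thus $\mathbb P(K>k/2)\ge1/(Ck)$ for all large $k$, and $\mathbb E[K]=\infty$.

For the upper bound on $K$, note that $f_k\ge\mu\|s_S^k\|$. On $\mathcal R$, as long as $D_k\ge\mu$, inequalities (6) and (10) give

$$D_k^2-D_{k+1}^2\ge\min(D_k^2,\mu D_k)/C=\mu D_k/C.$$

Hence $D_{k+1}\le D_k-\mu/(2C)$, and so $D_l<\mu$ for some $l\le n+1+2CD_n/\mu$.

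For $k>l$, the vector $\tilde z-(k-l)\sigma$ in (8) is at least $\mu$ on $S$ and at most $-\mu$ off $S$. So $z^k$ has its final signs, and $K\le l+1$ by Proposition 2.4. By Proposition 3.6 and Lemma 3.3, with probability at least $1-\delta/2$ the event $\mathcal R$ holds, $D_n\le C_\delta$ and $1/\mu\le C_\delta n$. Adjusting $\delta$ and $C_\delta$ completes the proof. □

## 4. Interpretation in Terms of Certificates

A solver does not know $v$. It tests instead whether $d^k$ is close to *some* certificate. The relevant cone is $\mathcal K=L^\perp\cap\mathbb R^n_-$ when $m>n/2$, and $\mathcal K=L\cap\mathbb R^n_+$ when $m<n/2$. The lower bound persists for this weaker requirement, apart from a bounded number of iterations in a dyadic window.

**Proposition 4.1.** *In the setting of Theorem 1.2, and after enlarging $C_\delta$, let $1\le k\le n/C_\delta$. With probability at least $1-\delta$, all but at most $C_\delta$ of the indices $j\in[k,2k)$ satisfy*

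$$\operatorname{dist}(d^j,\mathcal K)\ge\frac{\sqrt n}{C_\delta k^{3/2}}.$$

*Proof.* We may assume that $m>n/2$ and $k\ge k_0$. By Theorem 1.2(ii) and Proposition 3.6, there is a constant $b=b(\delta,\eta,\alpha)$ such that, with probability at least $1-\delta$, the event $\mathcal R$ holds and

$$n/(bk^3)\le H_{2k}\le H_k\le bn/k^3.$$

The nonnegative numbers $H_j-H_{j+1}$ sum to at most $H_k$ over the window. With $C$ as in (12), at most $2Cb^2$ of them exceed $n/(2Cbk^3)$. For every other $j$, (12) gives $\|d^j_+\|^2\ge n/(2Cbk^3)$. Finally, $\operatorname{dist}(d^j,\mathcal K)\ge\|d_+^j\|$. □

### 4.1. Relationship with alternating projections

The slow phase is a property of DRS, since the same certificate can be computed quickly by another method. Take a regular instance and iterate $u^{k+1}=(Qu^k+\hat x)_+$ from $u^0=0$. By (3), $\xi$ is a fixed point, so (9) gives

$$\|u^{k+1}-\xi\|\le\|Q(u^k-\xi)\|\le\sqrt{1-C^{-2}}\,\|u^k-\xi\|.$$

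Thus $\hat x-Pu^k\to v$ at a dimension-free linear rate from the first iteration, using the same two projections as Algorithm 1.

## 5. Further Work

Theorem 1.2 does not cover $m/n\to\frac12$, where the constants in our proof degenerate. Nor does it cover instances conditioned on having a solution. The order of $K$ in those cases is not determined here. It would also be interesting to know whether $K/n$ has a limiting distribution, and whether the exponent $3/2$ persists for non-Gaussian constraint matrices.

## A. Proofs

*Lemma 2.2.* Suppose that the instance has type $S$ with $|S|<m$. Then $\sigma\in L^\perp\cap\mathbb R^n_+$ and $\langle\sigma,\hat x\rangle=-\|\sigma\|^2<0$, so (1) is infeasible.

Since $L^\perp+W_S^\perp=\mathbb R^n$, some $\tilde s\in W_S^\perp$ satisfies $Q\tilde s=\hat s$. Adding a large multiple of $\sigma$ makes it nonnegative. Hence $Z\ne\varnothing$, and the dual is feasible.

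The vector $\xi$ satisfies the optimality conditions for $\min_{x\ge0}\|Px-\hat x\|^2$. So $P\xi$ is the projection of $\hat x$ onto the cone $P\mathbb R^n_+$. This determines $\sigma$, and therefore its zero set $S$.

By (2), there is also at most one type with $|S|>m$, and such a type makes the dual infeasible. A type with $|S|=m$ makes both programs feasible, and $S$ is then the support of the unique primal solution. The three cases exclude one another. □

*Lemma 2.3.* Let $z=x-s$ and $\tilde z=\tilde x-\tilde s$ be decompositions into positive and negative parts. We have

$$Tz-T\tilde z=Q(x-\tilde x)-P(s-\tilde s),$$

$$(Tz-z)-(T\tilde z-\tilde z)=-P(x-\tilde x)+Q(s-\tilde s).$$

The two squared norms add up to $\|x-\tilde x\|^2+\|s-\tilde s\|^2$. Therefore

$$\|Tz-T\tilde z\|^2+\|(Tz-z)-(T\tilde z-\tilde z)\|^2+2\langle x,\tilde s\rangle+2\langle\tilde x,s\rangle=\|z-\tilde z\|^2.\tag{22}$$

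Applying (22) to $z^{k+1}$ and $z^k$ gives (5).

For $\tilde z\in Z$ we have $T\tilde z=\tilde z-\sigma\in Z$. Apply (22) to $z^k$ and $\tilde z-(k-l)\sigma$, for $k\ge l$. In one step, their squared distance falls by at least

$$\|\varepsilon^k\|^2+2(k-l)\langle\sigma,x^k\rangle+2f_k.$$

With $\tilde z$ nearest to $z^l$, this gives (8). Taking $k=l$ gives (6), and summing over $k>l$ gives (7). □

*Proposition 2.4.* By (2) we may assume that $|S|\le m$. If $|S|=m$, the iterates converge to the unique fixed point $\zeta^S$ (Faust & Fawzi, 2022, Sections 2.2 and 3), so their signs settle.

If $|S|<m$, then (8) shows that $z_i^k\to-\infty$ for $i\notin S$. Hence $p^k\in W_S$ for large $k$. Since $Pp^k\to0$ and $P$ is injective on $W_S$, we get $x^k\to\xi$. Again the signs settle.

On the final orthant, $T$ is affine with linear part $J=Q\Pi_{W_S}+P\Pi_{W_S^\perp}$, so $d^{k+1}=Jd^k$. The map $J$ is normal, and $\|J^k-\Pi_{\operatorname{Fix}J}\|=r^k$ for $k\ge1$ (Bauschke et al., 2014). It follows that $v=\Pi_{\operatorname{Fix}J}d^k$, and that the error contracts by $r$ at each step.

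For sharpness, choose a nonzero $u$ with $J^\top Ju=r^2u$. Let $\tilde z=\zeta^S$ if $|S|=m$, and let $\tilde z$ be a point of $Z-\sigma$ otherwise. For $z^0=\tilde z+u$ with $u$ small enough, $z^k=\tilde z+kv+J^ku$ for all $k$. Then $d^k-v=J^k(J-I)u$. By normality its norm is $r^k\|(J-I)u\|$, which is positive because $0<r<1$. □

*Lemma 2.6.* Let $\mathcal T=\{p:p_i\ge0\text{ for }i\notin S\}$. For $p\in\mathcal T$ put $a=\langle\sigma,p\rangle$, so that $0\le a\le\Lambda\sqrt n\|Pp\|$. If $a=0$, then $p\in W_S$ and (R2) applies directly.

Otherwise let $\lambda=\Lambda a/n$. Write $p=p^{(1)}+p^{(2)}$, where $p^{(1)}$ is the restriction of $p$ to $S\cup\{i:p_i>\lambda\sigma_i\}$. Then

$$\sum_{i\in\operatorname{supp}p^{(1)}}\sigma_i^2\le\frac a\lambda=\frac n\Lambda,\qquad\|p^{(2)}\|^2\le\lambda a\le\Lambda^3\|Pp\|^2.$$

By (R2), $\|p^{(1)}\|\le\Lambda(\|Pp\|+\|p^{(2)}\|)$. This proves (9). Since $p^k\in\mathcal T$, it also proves the first part of (10).

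The dual cone of $\mathcal T$ is $\mathcal T^*=\mathbb R^n_+\cap W_S^\perp$. Given $h\in\mathbb R^n$, and with $C$ as in (9), consider the closed convex set

$$\{\ell\in L^\perp:\|\ell\|\le C\|h\|\}-\mathcal T^*.$$

Its support function at $p$ equals $C\|h\|\|Pp\|$ for $p\in\mathcal T$, and $+\infty$ otherwise. By (9) this dominates $\langle h,p\rangle$, so the set contains $h$.

Take $h=q^k-s_S^k$. We obtain $\ell\in L^\perp$ with $\|\ell\|\le C\|h\|$ and $\ell-h\in\mathcal T^*$. The vector

$$\tilde s=s^k-q^k+\ell=s^k_{S^c}+(\ell-h)$$

lies in $\mathcal T^*$ and satisfies $Q\tilde s=\hat s$. So $\xi-\tilde s\in Z$, and $D_k\le\|p^k\|+\|q^k\|+\|\ell\|$. This proves (10).

Finally, $s^0=0$ and $\varepsilon^0=P\xi-\hat s$, so $D_0\le C\sqrt n$. □

*Proposition 2.7.* Apply (8) with $l=0$. If $i\notin S$ and $x_i^k>0$, then the $i$th entry of $z^k-\tilde z+k\sigma$ exceeds $k\sigma_i$. Hence, for $k$ at least some constant $k_0$,

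$$\sum_{i\in\operatorname{supp}x^k}\sigma_i^2\le\frac{D_0^2}{k^2}\le\frac n{2\Lambda}.$$

So (R2) applies to $x^{k+1}-x^k$ when $k\ge k_0$.

Project the identity $s^{k+1}-s^k=x^{k+1}-x^k-d^k$ onto $L$ and $L^\perp$, using (4). This gives

$$q^{k+1}=Q(x^{k+1}-x^k),\qquad s^{k+1}-s^k=\sigma+Pp^{k+1}+q^{k+1}-q^k.$$

For $k\ge k_0$, the first identity and (R2) imply $\|q^{k+1}\|\le\Lambda\|\varepsilon^{k+1}-\varepsilon^k\|$. Put $h_k=\langle s^{k+1}-s^k,p^{k+1}\rangle$. The second identity, (9) and Young's inequality give

$$h_k\ge\langle\sigma,x^{k+1}\rangle+\tfrac12\|Pp^{k+1}\|^2-C\|\varepsilon^{k+1}-\varepsilon^k\|^2.$$

Combining these two estimates with (5), we obtain

$$H_{k+1}\le2h_k+C(H_k-H_{k+1})\qquad(k\ge k_0).\tag{23}$$

We bound $h_k$ in two ways. First,

$$h_k=f_k-f_{k+1}-\langle s^k,x^{k+1}\rangle\le f_k-f_{k+1}.$$

Summing (23) therefore gives $\sum_{j>k}H_j\le2f_k+CH_k$. Sum this over $k>l$, where $l\ge k_0$, and apply (7):

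$$\sum_{j>l}(j-l-1)H_j\le CD_l^2.$$

Since $H_j$ is nonincreasing, the choice $l=\lfloor k/2\rfloor$ proves (11) for $k\ge2k_0+4$. For smaller $k\ge1$, (11) follows from (7). Also $H_0=\|\varepsilon^0\|^2\le Cn$.

Second, if $s_i^{k+1}>s_i^k$, then $x_i^{k+1}=0$ and so $p_i^{k+1}\le0$. At every other coordinate, $|s_i^{k+1}-s_i^k|\le(d_i^k)_+$. Hence

$$h_k\le\|d^k_+\|\,\|p^{k+1}\|\le C\|d_+^k\|\sqrt{H_{k+1}}.$$

Inserting this into (23) and applying Young's inequality proves (12). □

*Lemma 3.3.* Call an event *likely* if it fails with probability at most $Ce^{-n/C}$. By Theorem 1.1, it is likely that $\big||S|-n/2\big|\le\eta n/4$. Fix such a set $S$.

The claims concern only $\|\hat x\|$, $\|\hat s\|$, the absolute values of the entries of $\xi^S$ and $\sigma^S$, and the singular values of the maps $P\Pi_{W_U}$. All of these are sign-invariant. By Lemma 3.1, we may estimate them without conditioning on the type.

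Condition (R1) is likely for large $\Lambda_0$. Given $L$, the vectors $P\xi^S$ and $-\sigma^S$ are orthogonal projections of $\bar x$ onto subspaces of dimensions $|S|$ and $m-|S|\ge3\eta n/4$. So it is likely that both norms lie in $[\sqrt n/C,\,2\sqrt n]$.

Write $L=\ker A$ with $A$ Gaussian. For $|U|\le m$ and $t>0$, each of the inequalities

$$\|A\|\le\sqrt m+\sqrt n+t,\qquad\min_{x\in W_U,\ \|x\|=1}\|Ax\|\ge\sqrt m-\sqrt{|U|}-t$$

fails with probability at most $e^{-t^2/2}$ (Davidson & Szarek, 2001, Theorem II.13).

Let $\beta\le\eta/4$. If $U\supseteq S$ and $|U\setminus S|\le\beta n$, then $\sqrt m-\sqrt{|U|}\ge\eta\sqrt n/4$. Take $t=\eta\sqrt n/8$, and choose $\beta$ so small that there are at most $e^{\eta^2n/256}$ such sets $U$. Since $\|Ax\|\le\|A\|\|Px\|$, a union bound shows that it is likely that

$$\|Px\|\ge\frac\eta{24}\|x\|\quad\text{whenever }|\operatorname{supp}x\setminus S|\le\beta n.\tag{24}$$

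In particular, it is likely that $\|\xi^S\|$ lies in $[\sqrt n/C,\,C\sqrt n]$.

By spherical symmetry we may write $\xi^S=\rho u$ and $\sigma^S=\rho'u'$, where $u$ and $u'$ are standard Gaussian vectors in $W_S$ and $W_S^\perp$. For a suitable constant $C_2\ge1$, it is likely that $\rho,\rho'\in[1/C_2,C_2]$.

For (a), choose a constant $b>0$ so small that, by Hoeffding's inequality, it is likely that at most $\beta n/2$ indices $i\notin S$ have $|\sigma_i^S|\le b$. A set on which $\sum(\sigma_i^S)^2\le b^2\beta n/2$ then has at most $\beta n$ elements outside $S$. So (24) gives (R2) for large $\Lambda_0$.

Part (b) is a union bound over the entries of $u$ and $u'$.

For (c), count the indices $i\in S$ with $1/(2C_2k)\le|u_i|\le1/(C_2k)$. For a small enough $\theta\le1/(2C_2^2)$, this count is binomial with mean at least $2\theta n/k$. When $\rho\in[1/C_2,C_2]$, each counted index satisfies $\theta/k\le|\xi_i^S|\le1/k$. Chebyshev's inequality completes the proof. □
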